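\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\title{Quantum Causal Unravelling with an Optimal Number of Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal unravelling is the task of finding, from black-box queries, the order of the interactions inside a multipartite quantum process. Consider a process with $n$ inputs and $n$ outputs of dimension $d$, Kraus rank $r$, and causal dependencies of strength at least $\chi$. Bai, Wu, Zhu, Hayashi and Chiribella unravel it with $O(n^3d^2r^2\chi^{-4}L)$ queries, where $L=\log(n/\kappa)$ and $\kappa$ is the failure probability. Here we obtain the same output, under the same assumptions and in polynomial time, with $O((dr\sqrt L+L)/\chi^2)$ parallel queries. The dependence on the number of systems thus drops from cubic to logarithmic. For $\kappa\le1/n$ this is optimal up to a constant factor among parallel algorithms and, for fixed $d$, among all adaptive algorithms. We also remove the threshold assumption: for any process of Kraus rank $r$, $O(n^2dr\varepsilon^{-2}L^3)$ queries give an order in which every neglected dependency has strength at most $\varepsilon$.
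\end{abstract}

\section{Introduction}

A device with many inputs and outputs may work by passing an internal memory through a chain of small interactions, each of which absorbs one input and releases one output. An experimenter who cannot open the device would like to learn the order of this chain. Bai, Wu, Zhu, Hayashi and Chiribella \cite{bai} formulated this task for quantum processes and named it causal unravelling. The main cost is the number of times the device has to be run.

For classical variables, a standard route to a causal structure is a sequence of independence tests \cite{sgs}. All the tests can be run on one table of data, provided that each has a very small error probability. The sample complexity of such high-confidence tests is known \cite{dgkpp}.

Quantum data are harder to reuse, because measurements disturb them. Earlier quantum methods start from a tomographic description of the process \cite{gc}, or treat few systems or few hypotheses \cite{ce,hayashi}. The main theorem of Bai et al.\ gave the first polynomial bound for many systems,
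\begin{equation}\label{eq:old}
O\big(n^3d^2r^2\chi^{-4}\log(n/\kappa)\big)\ \text{queries},
\end{equation}
by spending fresh queries on each of $O(n^3)$ independence tests. We know of no later improvement and of no lower bound for the problem.

In this paper we prove the following, with $L=\log(n/\kappa)$.
\begin{enumerate}
\item Under the assumptions of Ref.~\cite{bai}, $O((dr\sqrt L+L)/\chi^2)$ parallel queries suffice (Theorem~\ref{thm:upper}).
\item For $\kappa\le 1/n$, no parallel algorithm does better. For fixed $d$, neither does an adaptive algorithm with unlimited quantum memory (Theorem~\ref{thm:lower}).
\item Without any threshold on the strength of the dependencies, an approximate unravelling can be found with a number of queries nearly quadratic in $n$ (Theorem~\ref{thm:nogap}).
\end{enumerate}

Several ingredients come from earlier work. Reusing copies for measurements with almost certain outcomes is standard \cite{gao,aaronson}. The closest application we know is by Cohen \cite{cohen}, who learns the topology of a tree tensor network at a cost logarithmic in the number of tests. Collective tests of closeness and independence of states appear in Refs.~\cite{ow,bow,yu,svet}, and Bai et al.\ already suggested using the test of Ref.~\cite{bow}. Combining that test with majority voting and reuse would give $O(drL/\chi^2)$ queries. To get below this we construct a different test, whose cost depends on the rank and not on the exponentially large dimension. The lower bounds of Refs.~\cite{ow,svet} concern copies of a state and do not cover adaptive queries to a channel, although we share their use of the symmetric group.

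The Results section states the problem and the theorems, and the Discussion lists what remains open. The Methods section presents the two main tools. All proofs are in the Supplementary Notes.

\section{Results}

\noindent{\bf Problem formulation.}
Let $\cC$ be a channel with inputs $A_1,\dots,A_n$ and outputs $B_1,\dots,B_n$, all of dimension $d$, where $n,d\ge2$. This is the standard form of Ref.~\cite{bai}. One query prepares one copy of the normalized Choi state $C$. We write $C_W$ for its marginal on a set $W$ of wires, and take $\kappa\le1/3$ throughout.

Call $W$ a \emph{stage} if it contains equally many inputs and outputs. Then $C_W$ is the Choi state of a reduced channel. For $A_x,B_y\in W$ and $S=W\setminus\{A_x,B_y\}$, define
\[
\chi_W(x,y)=\Big\|C_{A_xS}-\frac{I}{d}\otimes C_S\Big\|_1 .
\]
This vanishes exactly when the reduced channel can be realized with a final interaction that absorbs $A_x$ and releases $B_y$ \cite{cdp}. In that case $(A_x,B_y)$ is a \emph{last tooth} of $W$.

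A stage is \emph{reachable} if it arises from the set of all wires by removing last teeth one at a time. A \emph{maximal unravelling} is a sequence of such removals that ends at a stage with no last tooth. It is \emph{complete} if that stage is empty. Read backwards, it is an order of interactions that realizes $\cC$, with the leftover stage as the first interaction. Some requirement such as maximality is needed, since treating all of $\cC$ as one interaction is always valid.

The \emph{reference run} scans the pairs of the current stage in lexicographic order, removes the first last tooth it meets, and repeats. It examines at most $n^3$ values $\chi_W(x,y)$ and produces a maximal unravelling. This is the output of Algorithm~1 of Ref.~\cite{bai} when all its tests are correct. We use the two assumptions of that paper, with $r$ and $\chi\in(0,2]$ known.

\begin{assumption}\label{as:rank}
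The Kraus rank of $\cC$, that is $\rank C$, is at most $r$.
\end{assumption}

\begin{assumption}[faithfulness]\label{as:gap}
Every value $\chi_W(x,y)$ examined by the reference run is either $0$ or at least $\chi$.
\end{assumption}

The \emph{strong form} of Assumption~\ref{as:gap} asks the same of all pairs at all reachable stages.

\medskip\noindent{\bf Query-optimal quantum causal unravelling.}
Our algorithm makes all its queries at the start. It prepares $N$ copies of $C$ and then follows the reference run, deciding each pair by a two-outcome projective measurement on the same $N$ copies. The measurement is described in the Methods.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:rank} and~\ref{as:gap}, there is an algorithm with the following properties.
\begin{enumerate}
\item With probability at least $1-\kappa$, it outputs the maximal unravelling of the reference run.
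\item Its queries are parallel, and their number is
\[
N=O\left(\frac{dr\sqrt{\log(n/\kappa)}+\log(n/\kappa)}{\chi^2}\right).
\]
\item Its computational complexity is polynomial in $n$ and $N$.
\end{enumerate}
\end{theorem}

The reference run can miss a complete unravelling. For example, the classical channel $(a_1,a_2,a_3)\mapsto(a_1,\,a_1\oplus a_2,\,a_1\oplus a_2)$ has one, yet no last tooth remains after $(A_3,B_1)$ is removed. Since extra tests cost few queries, we can afford to explore every choice.

\begin{corollary}\label{cor:all}
Under Assumption~\ref{as:rank} and the strong form of Assumption~\ref{as:gap}, $O((dr\sqrt n+n)/\chi^2)$ queries determine all reachable stages and their last teeth with probability at least $1-2^{-n}$. In particular, they yield a complete unravelling whenever one exists. The running time may be exponential in $n$.
\end{corollary}

Both statements are proved in Supplementary Note~2.

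\medskip\noindent{\bf Lower bounds.}
A general algorithm may place arbitrary quantum operations between its queries. A parallel algorithm applies $\cC^{\otimes N}$ to part of an arbitrary state and then measures.

\begin{theorem}\label{thm:lower}
There are universal constants $c,\chi_0>0$ for which the following holds. Let $d$ be a power of two, $18\le r\le d^{n-2}$, $\chi\le\chi_0$ and $\ell=\ln(1/\kappa)$. Consider the channels that have a complete unravelling and satisfy Assumption~\ref{as:rank} and the strong form of Assumption~\ref{as:gap}. Suppose that an $N$-query algorithm returns a maximal unravelling of each of them with probability at least $1-\kappa$. Then:
\begin{enumerate}
\item $N\ge c\,(r\sqrt\ell+\ell)/\chi^2$ and $N\ge c\log n/\log d$.
\item If the algorithm is parallel, $N\ge c\,(dr\sqrt\ell+\ell)/\chi^2$.
\end{enumerate}
\end{theorem}

For $\kappa\le1/n$ we have $\ell\le\ln(n/\kappa)\le2\ell$. Item~2 then matches Theorem~\ref{thm:upper} in every parameter, and item~1 matches it for fixed $d$, for instance for qubit wires. The proof is in Supplementary Note~3.

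\medskip\noindent{\bf Causal unravelling without faithfulness.}
Without Assumption~\ref{as:gap}, an algorithm may remove a pair that is only approximately a last tooth. Such removals can make the rank of $C_W$ grow exponentially. The approximate theorem of Bai et al.\ \cite[Theorem~4]{bai} therefore assumes that all marginals met along the output order are close to low rank. We show that a condition on $C$ alone is enough.

\begin{theorem}\label{thm:nogap}
Let $0<\varepsilon\le1$, and suppose that the eigenvalues of $C$ other than the $r$ largest sum to at most $\varepsilon/4$. There is an algorithm that removes pairs one at a time and has the following properties.
\begin{enumerate}
\item With probability at least $1-\kappa$, every removed pair has $\chi_W(x,y)\le\varepsilon$ at the stage $W$ where it is removed, and the final stage has no last tooth.
\item It makes $O(n^2dr\,\varepsilon^{-2}\log^3(n/\kappa))$ queries.
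\item Its computational complexity is polynomial in this query bound.
\end{enumerate}
\end{theorem}

If the strong form of Assumption~\ref{as:gap} happens to hold with $\chi>\varepsilon$, the output is an exact maximal unravelling.

\medskip\noindent{\bf Causal unravelling with local measurements on two copies.}
The factor $n^3$ in Eq.~\eqref{eq:old} can also be saved without a large quantum memory. SWAP tests on the individual wires reveal the purities of all marginals at once \cite{aj}, and these purities are enough to decide every pair.

\begin{theorem}\label{thm:local}
Using only single-wire SWAP tests between two copies of $C$ at a time:
\begin{enumerate}
\item The output of Theorem~\ref{thm:upper} is obtained with $N=O(d^2r^2\chi^{-4}\log(n/\kappa))$ queries and $O(N(n^3+n\log d))$ operations.
\item The output of Theorem~\ref{thm:nogap} is obtained with $O(n^3d^2r^2\varepsilon^{-4}\log(n/\kappa))$ queries.
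\end{enumerate}
\end{theorem}

Item~1 also lowers the computational complexity of Ref.~\cite{bai} by a factor of order at least $n$. Theorems~\ref{thm:nogap} and~\ref{thm:local} are proved in Supplementary Note~4.

\section{Discussion}

For faithful processes, the query cost of causal unravelling is governed by the information loss and by the weakest dependency. The number of systems enters only through a logarithm. Theorem~\ref{thm:lower} also shows that a rank assumption cannot be avoided: exponentially large Kraus rank forces exponentially many queries, even when the dependencies have constant strength and a complete unravelling is promised.

Three gaps remain. First, at constant $\kappa$ and fixed $d$, our upper and lower bounds can differ by a factor of up to $O(\log n)$. Second, we do not know whether adaptive algorithms can reduce the factor $d$. Third, we do not claim that the dependence on $n$ in Theorem~\ref{thm:nogap} or Corollary~\ref{cor:all} is optimal.

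The algorithm of Theorem~\ref{thm:upper} stores all $N$ copies coherently. Its gate count is polynomial but may exceed that of Ref.~\cite{bai}, so Theorem~\ref{thm:local} is the better choice when memory or gates are scarce.

\section{Methods}

\noindent{\bf Testing the last tooth via Young diagrams.}
Let $\rho$ be a state on $AS$ with $\dim A=d$, and put $\cE(X)=\frac Id\otimes\Tr_AX$. We must decide whether $\rho=\cE(\rho)$. On $N$ copies of any system, define
\begin{equation}\label{eq:omega}
\Omega_K=\sum_{\pi\in S_N}K^{\mathrm{cyc}(\pi)-N}\,\pi ,
\end{equation}
where $\pi$ permutes the copies and $\mathrm{cyc}(\pi)$ counts its cycles. On the Schur--Weyl block with Young diagram $\lambda$, this operator is the scalar
\[
\omega_K(\lambda)=\prod_{(i,j)\in\lambda}\Big(1+\frac{j-i}{K}\Big),
\]
where $i$ is the row and $j$ the column of a box. The scalar is nonnegative for every positive integer $K$.

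Let $\lambda$ be the diagram of the $N$ copies of $AS$, and $\mu$ that of the $N$ copies of $S$. The two are jointly measurable, because the block projectors on $S$ commute with all permutations of $AS$. Our test is the two-outcome projective measurement that
\begin{equation}\label{eq:test}
\text{accepts if and only if}\qquad\omega_K(\lambda)\le2^L\,\omega_{dK}(\mu).
\end{equation}
It is a likelihood-ratio test between two mixtures of tensor powers, in the spirit of the universal states used for correlation detection in Ref.~\cite{ht}. The parameter $K$ tunes the mixtures to the rank and to the size of the signal.

\begin{lemma}\label{lem:test}
Let $D,L\ge1$ be integers and $0<\chi\le2$. Set $K=\lceil288D/\chi^2\rceil$, $m=\lceil\sqrt L+L/D\rceil$ and $N=mK$. Let $\rank\rho\le D$.
\begin{enumerate}
\item If $\rho=\cE(\rho)$, the test rejects $\rho^{\otimes N}$ with probability at most $2^{-L}$.
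\item If $\|\rho-\cE(\rho)\|_1\ge\chi$, it accepts $\rho^{\otimes N}$ with probability at most $2^{-L}$.
\end{enumerate}
\end{lemma}

\medskip\noindent{\bf Controlling approximate removals.}
For Theorem~\ref{thm:nogap} we replace the rank by a smooth function of the spectrum. An approximate removal increases this function only to second order in its error, so errors accumulate in quadrature.

\begin{lemma}\label{lem:smooth}
Let the eigenvalues of $C$ other than the $r$ largest sum to $w$. Remove arbitrary input--output pairs one at a time. For the $k$-th removal, let $\rho_k=C_{A_xS}$, $\sigma_k=\frac Id\otimes C_S$ and $\delta_k=\|\rho_k-\sigma_k\|_2^2$. Then
\[
\|\rho_k-\sigma_k\|_1\le2w+4\sqrt{dr\,(\delta_1+\dots+\delta_k)} .
\]
\end{lemma}

\section*{Supplementary Notes}

\subsection*{Supplementary Note 1: Preliminaries}

\emph{Jucys--Murphy operators} \cite{jucys,ov}. The operators $X_k=\sum_{j<k}(j\,k)$ are Hermitian and commute. On the block $\lambda$, their joint eigenvalues list the numbers $j-i$ over the boxes $(i,j)$ of $\lambda$. Moreover $\Omega_K=\prod_{k\le N}(1+X_k/K)$, and $\Omega_K$ commutes with all permutations and all tensor powers. On $(\mathbb C^D)^{\otimes N}$ the diagrams have at most $D$ rows, so $X_k\ge1-D$, and $\Omega_K>0$ for $K\ge D$.

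Write $E_{ij}=\sum_{t\le k}\ket i\bra j_t$. For any vector $\phi$ on $k$ copies,
\begin{equation}\label{eq:action}
X_{k+1}\ket\phi\ket i=\sum_jE_{ij}\ket\phi\ket j .
\end{equation}

\emph{Wick's formula.} If $G$ has $K$ columns and independent standard complex Gaussian entries, then
\begin{equation}\label{eq:wick}
\E\,(GG^\dagger/K)^{\otimes N}=\Omega_K .
\end{equation}

\emph{Trace inequalities.} The map $\cE$ is an orthogonal projection for the Hilbert--Schmidt inner product. It is also an average of unitary conjugations, so $\Tr f(\cE(X))\ge\Tr f(X)$ for concave $f$. If $f''\ge-2c$ on an interval containing the spectra of the Hermitian operators $X$ and $Y$, Klein's inequality gives
\begin{equation}\label{eq:klein}
\Tr f(Y)\ge\Tr\big[f(X)+f'(X)(Y-X)-c\,(Y-X)^2\big].
\end{equation}

\emph{Quantum union bound} \cite{gao}. Let two-outcome projective measurements be applied in sequence to a state, and let the $t$-th one give a prescribed outcome with probability $1-\epsilon_t$ on the original state. Then all prescribed outcomes occur with probability at least $1-4\sum_t\epsilon_t$.

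\emph{Weak Schur sampling} \cite{beals,chw}. The Young diagram of $N$ copies of a $q$-qubit system can be computed coherently into an ancilla, to precision $\epsilon$, with $\mathrm{poly}(N,q,\log(1/\epsilon))$ gates.

\emph{Concentration} \cite{mm}. If $f$ is $l$-Lipschitz on the unitary group $U(q)$ in Hilbert--Schmidt norm, then under Haar measure $\Pr[|f-\E f|\ge t]\le2e^{-cqt^2/l^2}$ for a universal $c>0$.

\subsection*{Supplementary Note 2: Proof of Theorem~\ref{thm:upper}}

We first bound the diagonal entries of $\Omega_K^{-1}$, which are sums of unitary Weingarten functions \cite{novak}. We then prove Lemma~\ref{lem:test} and deduce the theorem.

\subsubsection*{a. Diagonal entries of the inverse}

\begin{lemma}\label{lem:diag}
Let $K>D$, $\eta=\min\{N/K,D\}/(K-D)$ and $p(h)=\prod_{t=0}^{h-1}(1+t/K)$. If the letter $i$ occurs $h_i$ times in the word $u\in\{1,\dots,D\}^N$, then
\[
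\bra u\Omega_K^{-1}\ket u\le\frac{e^{N\eta}}{\prod_ip(h_i)} .
\]
\end{lemma}

\begin{proof}
For a word $u$ of any length $k\le N$, with letter counts $h_i$, put
\[
\Xi_k=\prod_{j\le k}(K+X_j)^{-1},\qquad\alpha(u)=\bra u\Xi_k\ket u,\qquad\ket\phi=\frac{\Xi_k^{1/2}\ket u}{\sqrt{\alpha(u)}} .
\]
Since $\Xi_k$ commutes with permutations, $\alpha(u)$ depends only on the counts. Appending a letter $i$ multiplies $\alpha$ by
\[
q=\frac{\alpha(ui)}{\alpha(u)}=\bra{\phi,i}(K+X_{k+1})^{-1}\ket{\phi,i}.
\]
It suffices to prove $q\le(1+\eta)/(K+h_i)$ for $k<N$.

By Eq.~\eqref{eq:action}, $X_{k+1}$ has mean $h_i$ and variance $v=\sum_{j\ne i}\|E_{ij}\phi\|^2$ in the state $\ket{\phi,i}$. Jensen's inequality gives the lower bound
\begin{equation}\label{eq:jensen}
q\ge1/(K+h_i).
\end{equation}
We use this bound at the previous length to control $v$. For $i\ne j$, define
\[
\gamma_{ij}(u)=\frac1{\alpha(u)}\sum_{s:\,u_s=i}\ \sum_{t:\,u_t=j}\bra u\Xi_k\,(s\,t)\ket u ,
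\]
which is symmetric in $i$ and $j$. The operators $E_{ij}$ commute with $\Xi_k$, and $E_{ji}E_{ij}\ket u=h_j\ket u+\sum_{s,t}(s\,t)\ket u$, with the same range of summation. Hence
\begin{equation}\label{eq:gamma}
\|E_{ij}\phi\|^2=h_j+\gamma_{ij}(u),\qquad 0\le\|E_{ji}\phi\|^2=h_i+\gamma_{ij}(u).
\end{equation}
If $h_i\ge1$, reorder the word as $u=u'i$ and take the $(u,u)$ entry of $\Xi_k(K+X_k)=\Xi_{k-1}\otimes I$. Each of the $h_i$ positions $s$ contributes equally to $\gamma_{ij}$, so
\begin{equation}\label{eq:rec}
\frac{\alpha(u')}{\alpha(u)}=K+h_i-1+\frac1{h_i}\sum_{j\ne i}\gamma_{ij}(u).
\end{equation}
Equation~\eqref{eq:jensen} for $u'$ now gives $\sum_{j\ne i}\gamma_{ij}(u)\le0$. This is also true when $h_i=0$. By Eq.~\eqref{eq:gamma}, $v\le k$.

Apply the identity
\[
\frac1{K+z}=\frac1{K+h_i}-\frac{z-h_i}{(K+h_i)^2}+\frac{(z-h_i)^2}{(K+h_i)^2(K+z)}
\]
to the eigenvalues $z>-D$ of $X_{k+1}$. It gives $(K+h_i)q\le1+N/(K(K-D))$.

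For the other branch of $\eta$, use Eq.~\eqref{eq:rec} for the word $ui$ together with $\gamma_{ij}(ui)\ge-(h_i+1)$. This gives $1/q\ge K+h_i-D$, so $(K+h_i)q\le1+D/(K-D)$.
\end{proof}

\subsubsection*{b. Accuracy of the independence test}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Let $P$ be $\Omega_K$ on the copies of $AS$. Let $Q$ be $\Omega_{dK}$ on the copies of $S$, extended by the identity on the copies of $A$. These positive semidefinite operators commute, and inverses below are taken on their supports. A permutation of the copies of $A$ has trace $d^{\mathrm{cyc}(\pi)}$, so Eq.~\eqref{eq:omega} gives $\cE^{\otimes N}(P)=Q$. Note that $K\ge2D$.

\emph{Independent case.} Here $\rank\rho_S\le D$, so $\rho^{\otimes N}$ lies in the support of $Q$. The operator $\rho^{\otimes N}Q^{-1}$ acts trivially on the copies of $A$. Therefore
\[
\Tr[\rho^{\otimes N}Q^{-1}P]=\Tr[\rho^{\otimes N}Q^{-1}Q]=1,
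\]
and Markov's inequality bounds the rejection probability by $2^{-L}$.

\emph{Dependent case.} Since $\rank\rho\le D$, the state $\rho^{\otimes N}$ lies in the support of $P$. The acceptance probability is thus at most $2^L\zeta$, where $\zeta=\Tr[\rho^{\otimes N}P^{-1}Q]$. By Eq.~\eqref{eq:wick},
\[
\zeta=\E\Tr[P^{-1}Y^{\otimes N}],\qquad Y=\rho^{1/2}\Gamma\rho^{1/2},\qquad\Gamma=I_A\otimes\frac{GG^\dagger}{dK},
\]
where $G$ is a Gaussian matrix with $dK$ columns. We bound $\zeta$ in three steps.

\emph{Step 1: a bound whose exponent is linear in $Y$.} For $z\ge1$, put $\varphi(z)=K(z-1-\ln z)+\ln z$. Comparing a decreasing sum with an integral gives, for every $h\ge0$,
\[
\ln\frac{z^h}{p(h)}\le\ln z+\int_0^{K(z-1)}\ln\frac z{1+t/K}\,dt=\varphi(z).
\]
Let $Z\ge I$ be any operator on $AS$. Take an eigenbasis $\{\ket i\}$ of $Y$ with eigenvalues $y_i$, and set $z_i=1/\bra iZ^{-1}\ket i\ge1$. The function $t\mapsto\varphi(1/t)$ is convex on $(0,1]$, so $\sum_i\varphi(z_i)\le\Tr\varphi(Z)$. Expand $Y^{\otimes N}$ in words. At most $D$ of the $y_i$ are nonzero, so Lemma~\ref{lem:diag} applies and gives
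\begin{equation}\label{eq:linear}
\Tr[P^{-1}Y^{\otimes N}]\le e^{N\eta+\Tr\varphi(Z)}\Big(\sum_i\frac{y_i}{z_i}\Big)^N\le\exp\big(N\eta+\Tr\varphi(Z)+N\Tr[YZ^{-1}]-N\big).
\end{equation}

\emph{Step 2: the Gaussian average.} Let $H$ be Hermitian with $\cE(H)=0$ and $\|H\|_\infty\le1/2$. Put
\[
M=(I+H)^{-1},\quad F=\sqrt m\,\rho^{1/2}M^{1/2},\quad Z=I+FF^\dagger,\quad T=m\,\rho^{1/2}Z^{-1}\rho^{1/2}.
\]
None of these depends on $G$. From $F^\dagger(I+FF^\dagger)^{-1}F=I-(I+F^\dagger F)^{-1}$ we get
\[
M^{-1}-T=M^{-1/2}(I+F^\dagger F)^{-1}M^{-1/2}>0 .
\]
Since $\cE(M^{-1})=I$, we have $I-\cE(T)=\cE(M^{-1}-T)>0$. Concavity of the logarithm gives $\det(I-\cE(T))\ge1/(\det M\det Z)$. As $N\Tr[YZ^{-1}]=K\Tr[\Gamma T]$, the Gaussian integral is
\[
\E\,e^{K\Tr[\Gamma T]}=\det(I-\cE(T))^{-K}\le(\det M\det Z)^K .
\]
Also $\Tr\varphi(Z)=N\Tr[\rho M]-(K-1)\ln\det Z$, and $\ln\det Z\le m\Tr[\rho M]\le2m$. Averaging Eq.~\eqref{eq:linear} therefore yields
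\begin{equation}\label{eq:zeta}
\ln\zeta\le N\eta+2m+N\Tr[\rho(M-I)]+K\ln\det M .
\end{equation}

\emph{Step 3: the choice of $H$.} Let $\Pi$ project onto the positive part of $\rho-\cE(\rho)$. Its rank is at most $D$, because $\rho-\cE(\rho)\le\rho$. Take
\[
H=\theta\,(\Pi-\cE(\Pi)),\qquad\theta=\frac{m\chi}{4(2m+D)}\le\frac14 .
\]
Then $\|H\|_\infty\le\theta$, $\Tr H=0$, $\Tr H^2\le\theta^2D$ and $\Tr[\rho H]\ge\theta\chi/2$. We have $M\le I-H+2H^2$ and $\ln M\le-H+H^2$. The last two terms of Eq.~\eqref{eq:zeta} thus sum to at most
\[
-\frac{N\theta\chi}2+\theta^2(2N+KD)=-\frac{K\chi^2m^2}{16(2m+D)}\le-6g,\qquad g:=m\min\{m,D\}.
\]
The first two terms are each at most $2g$, and $g\ge L$. Hence $2^L\zeta\le2^Le^{-2L}\le2^{-L}$.
\end{proof}

\subsubsection*{c. Proof of the theorem and the corollary}

As observed in Ref.~\cite{bai}, every reachable stage has $\rank C_W\le r$. Indeed, $\rank C_{A_xS}\le d\rank C_W$ always holds, and $\rank C_{A_xS}=d\rank C_S$ for a last tooth. Every state tested at a reachable stage therefore has rank at most $D=dr$.

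Take $L=\lceil\log_2(8n^3/\kappa)\rceil$ in Lemma~\ref{lem:test}, so that $N=O((dr\sqrt L+L)/\chi^2)$. The reference run is a sequence of at most $n^3$ tests determined by $\cC$ alone. Each is correct on $C^{\otimes N}$ with probability at least $1-2^{-L}$. The algorithm performs exactly this sequence as long as its answers are correct. By the quantum union bound, it departs from the reference run with probability at most $4n^32^{-L}\le\kappa/2$.

To implement a test, compute $\lambda$ and $\mu$ coherently, evaluate the rational inequality \eqref{eq:test}, measure only the resulting bit, and uncompute. Precision of order $\kappa/n^3$ per test adds at most $\kappa/2$ to the error, at a total cost of $\mathrm{poly}(n,N)$ gates. This proves Theorem~\ref{thm:upper}.

For Corollary~\ref{cor:all}, replace the reference run by a breadth-first search of the reachable stages. It makes at most $4^nn^2$ tests, so $L=O(n)$ suffices. \qed

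\subsection*{Supplementary Note 3: Proof of Theorem~\ref{thm:lower}}

We construct a random two-outcome measurement and show that it is hard to distinguish from a fair coin. We then place it inside a channel so that it determines the order of two interactions.

\subsubsection*{a. A random measurement}

For Hermitian $\Delta$ on $\mathbb C^D$ with $\|\Delta\|_\infty\le1$, let $M_b=(I+(-1)^b\Delta)/2$ for $b\in\{0,1\}$. Fix $K\ge2D$. Our random choice is $\Delta=V^\dagger\Sigma V$, where $\Sigma=I_K\oplus(-I_K)$ and $V$ consists of the first $D$ columns of a Haar unitary $U\in U(2K)$.

\begin{lemma}\label{lem:prior}
The random operator $\Delta$ has the following properties.
\begin{enumerate}
\item For universal $c_1,c_2>0$, $\Pr\big[\|\Delta\|_1<c_1D\sqrt{D/K}\big]\le2e^{-c_2D^2}$.
\item For $b\in\{0,1\}^N$, let $\Lambda_b=\E\bigotimes_j2M_{b_j}$. Put $f(z)=\ln(1+z/K)$ and $X_j^\beta=\sum_{k<j,\,b_k=\beta}(k\,j)$. Then
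\begin{equation}\label{eq:loglambda}
-\ln\Lambda_b=\sum_{j=1}^N\big[f(X_j/2)-f(X_j^{b_j})\big].
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We have $\E(U^\dagger\Sigma U)^{\otimes2}=(2K\cdot\mathrm{SWAP}-I)/(4K^2-1)$, so $\E\Tr\Delta^2\ge D^2/(2K+1)$. For a unit vector $\psi$, the function $\bra\psi\Delta\ket\psi$ has mean zero and is $2$-Lipschitz in $U$. Concentration and a $1/4$-net of size at most $9^{2D}$ give $\E\|\Delta\|_\infty^4=O(D^2/K^2)$. By H\"older's inequality,
\[
\E\|\Delta\|_1\ge\frac{(\E\Tr\Delta^2)^{3/2}}{(\E\Tr\Delta^4)^{1/2}}\ge2c_1D\sqrt{D/K}
\]
for a universal $c_1$. The function $\|\Delta\|_1$ is $2\sqrt D$-Lipschitz in $U$, so concentration proves the claim.

(2) Let $G_0,G_1$ be independent $D\times K$ Gaussian matrices, and put $\Gamma=G_0G_0^\dagger+G_1G_1^\dagger$. In the polar decomposition $(G_0\ G_1)=\Gamma^{1/2}V^\dagger$, the isometry $V$ is Haar distributed and independent of $\Gamma$. Moreover $G_\beta G_\beta^\dagger=\Gamma^{1/2}M_\beta\Gamma^{1/2}$. The law of $\Delta$ is unitarily invariant, so $\Lambda_b$ commutes with all tensor powers. Hence
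\[
\E\bigotimes_j(G_{b_j}G_{b_j}^\dagger/K)=\Lambda_b\,\E(\Gamma/2K)^{\otimes N}.
\]
By Eq.~\eqref{eq:wick}, $\Lambda_b=\Omega_K^{(0)}\Omega_K^{(1)}\Omega_{2K}^{-1}$, where $\Omega_K^{(\beta)}$ acts on the positions with $b_j=\beta$. The three factors are positive and commute. Taking logarithms of their Jucys--Murphy factorizations gives Eq.~\eqref{eq:loglambda}.
\end{proof}

\subsubsection*{b. Indistinguishability from a fair coin}

We use two oracles. Each acts on a register $J=\mathbb C^D$ and returns $J$ together with a bit $b$.
\begin{itemize}
\item The \emph{copying oracle} maps $\ket i_J$ to $\ket i_J\ket i$, where the second register is a fresh memory. It measures the memory with $\{M_0,M_1\}$ and discards it.
\item The \emph{scrambling oracle} has Kraus operator $U_b\sqrt{M_b}$ for outcome $b$. The unitaries $U_0,U_1$ are independent and Haar distributed, and are the same in every call.
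\end{itemize}
Let $p_0$ be the output distribution of an algorithm when $\Delta=0$, and $p_1$ its output distribution when $\Delta$ is random as above. Both are averaged over the hidden unitaries.

\begin{lemma}\label{lem:kl}
For $N$ adaptive calls to the copying oracle, or $N$ parallel calls to the scrambling oracle,
\[
\KL(p_0\|p_1)\le\frac{5N^2}{4K^2}.
\]
\end{lemma}

\begin{proof}
We may assume that the output is a pair $(b,o)$ that includes the string $b$ of returned bits. Write $s_j=(-1)^{b_j}$. All arguments of $f$ below are at least $-K/2$, where $-4/K^2\le f''\le0$.

\emph{Copying oracle.} Consider the experiment in which the memories are kept unmeasured and the bits are fair coins. Let $\varrho_{b,o}$ be the unnormalized final state of the memories given the output, and let $\langle\cdot\rangle$ denote expectation in this experiment. The algorithm never acts on the memories, so $p_0(b,o)=\Tr\varrho_{b,o}$ and $p_1(b,o)=\Tr[\varrho_{b,o}\Lambda_b]$. Jensen's inequality gives $\KL(p_0\|p_1)\le\langle-\ln\Lambda_b\rangle$.

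The joint marginal of the first $j$ memories and coins does not change after the $j$-th call. It has two properties, whatever the algorithm does:
\begin{enumerate}
\item[(i)] the coin $b_j$ is uniform and independent of the rest;
\item[(ii)] the state is block diagonal in the basis of memory $j$, because $J$ holds a copy of that basis label immediately after the call.
\end{enumerate}
For operators $O_i$ on the first $j-1$ memories and coins, write $O_*=\sum_iO_i\otimes\ket i\bra i_j$. Define
\[
E_{il}^\beta=\sum_{k<j,\,b_k=\beta}\ket i\bra l_k,\qquad h_i^\beta=E_{ii}^\beta,\qquad v_i^\beta=\sum_{l\ne i}E_{li}^\beta E_{il}^\beta,\qquad v_i=v_i^0+v_i^1 .
\]
Taking matrix elements on memory $j$, Eq.~\eqref{eq:action} gives $\bra iX_j^\beta\ket i=h_i^\beta$ and $\bra i(X_j^\beta)^2\ket i=(h_i^\beta)^2+v_i^\beta$. Permutations conserve letter counts, so $\bra if(X_j^\beta)\ket i$ and $v_i^\beta$ commute with $h_i^\beta$. Likewise $\bra if(X_j/2)\ket i$ commutes with $h_i^0+h_i^1$. Taylor's bounds on each eigenspace of these counts give
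\[
\bra if(X_j^\beta)\ket i\ge f(h_i^\beta)-\frac{2v_i^\beta}{K^2},\qquad\bra if(X_j/2)\ket i\le f\Big(\frac{h_i^0+h_i^1}2\Big).
\]
By (i), (ii) and one more use of Taylor's bound, the $j$-th term of Eq.~\eqref{eq:loglambda} has expectation at most
\begin{equation}\label{eq:term}
K^{-2}\big\langle\tfrac12(h_*^0-h_*^1)^2+v_*\big\rangle .
\end{equation}

For the first part, $(h_*^0-h_*^1)^2\le\sum_i\big(\sum_{k<j}s_k\ket i\bra i_k\big)^2$. The cross terms have mean zero by (i), so the right side has mean $j-1$.

For the second part, let $\tau_i=\sum_{l\ne i}(\ket{il}\bra{li}+\ket{li}\bra{il})$, and define
\[
Y_i^{[j]}=\sum_{k<k'\le j,\ b_k=b_{k'}}(\tau_i)_{kk'},\qquad\Phi_j=\Big\langle\sum_i(Y_i^{[j]})^2\Big\rangle .
\]
Expanding $v_i$ gives $v_i=\sum_{l\ne i}(h_l^0+h_l^1)+Y_i^{[j-1]}$. By the Cauchy--Schwarz inequality,
\[
\langle v_*\rangle\le j-1+\sqrt{\Phi_{j-1}} .
\]
The increment of $Y_i$ is
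\[
\partial_i=Y_i^{[j]}-Y_i^{[j-1]}=\sum_{l\ne i}\big(E_{il}^{b_j}\otimes\ket l\bra i+E_{li}^{b_j}\otimes\ket i\bra l\big).
\]
Its diagonal blocks on memory $j$ vanish, so its cross terms with $Y_i^{[j-1]}$ have mean zero by (ii). Also $\bra l\sum_i\partial_i^2\ket l=2v_l^{b_j}$, with one half coming from $i=l$ and the other from $i\ne l$. Averaging over $b_j$ gives $\Phi_j=\Phi_{j-1}+\langle v_*\rangle$.

Starting from $\Phi_0=0$, induction yields $\langle v_*\rangle\le2(j-1)$ and $\Phi_j\le j^2$. Thus expression \eqref{eq:term} is at most $5(j-1)/(2K^2)$. Summing over $j$ proves the claim.

\emph{Scrambling oracle.} Let $\psi$ be the purified input state and $\{O_{b,o}\}_o$ the final measurement given $b$. Let $\tilde O_{b,o}$ be the average of $O_{b,o}$ under conjugation by $\bigotimes_jU_{b_j}$. It commutes with all such products of unitaries. Since unitaries are Zariski dense among matrices, it also commutes with $\bigotimes_j\sqrt{M_{b_j}}$, and hence with $\Lambda_b$. Therefore
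\[
p_0(b,o)=2^{-N}\bra\psi\tilde O_{b,o}\ket\psi,\qquad p_1(b,o)=2^{-N}\bra\psi\tilde O_{b,o}\Lambda_b\ket\psi .
\]
Jensen's inequality gives $\KL(p_0\|p_1)\le\bra\psi\Theta\ket\psi$, where $\Theta=-2^{-N}\sum_b\ln\Lambda_b$.

The operator $\Theta$ lies in the span of the permutations and commutes with them. On each Schur--Weyl block it therefore equals its normalized trace there. Apply Eq.~\eqref{eq:klein} on a block with $X=X_j/2$ and $Y=X_j^{b_j}$. We have $Y-X=\frac12s_j\sum_{k<j}s_k(k\,j)$. Averaging over $b$ removes the linear term and turns $(Y-X)^2$ into $(j-1)I/4$. Hence $\Theta\le\sum_j(j-1)/(2K^2)\le N^2/(4K^2)$.
\end{proof}

\subsubsection*{c. The hard channels}

Regard each pair $(A_k,B_k)$ as a line of $\log_2d$ qubits. Let $\sigma^x$ and $\sigma^z$ denote Pauli operators on the first qubit of a line or wire. Let $a$ be the largest power of two with $8a+2\le r$, so that $a\ge r/18$. Let $R$ consist of $\log_2a$ qubits from lines $3,\dots,n$.

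In the copying version, put $J=R$ and $D=a$. In the scrambling version, let $J$ consist of $R$ and all qubits of line~1 except the first, so that $D=ad/2$.

The channel $\mathcal G_{12}(\Delta)$ measures the first qubit of line~1 in the computational basis, with outcome $t$. It calls the oracle on $J$, with outcome $b$, and applies $(\sigma_2^z)^{b+t}$. In the scrambling version it then resets $R$ to $\ket0$. Define $\mathcal G_{21}$ by exchanging lines 1 and 2, with its own hidden unitaries.

The channel $\mathcal F$ measures $\sigma_3^z\cdots\sigma_n^z$ projectively, and applies $\sigma_1^z\sigma_2^z$ if the result is $-1$. All measurement outcomes are discarded. Set
\[
\cC_\Delta=\tfrac34\mathcal F+\tfrac18\mathcal G_{12}(\Delta)+\tfrac18\mathcal G_{21}(0).
\]

\begin{lemma}\label{lem:hard}
Suppose that $\chi\le1/2$ and $\|\Delta\|_1\ge8D\chi$. For every value of the hidden unitaries, $\cC_\Delta$ satisfies Assumption~\ref{as:rank} and the strong form of Assumption~\ref{as:gap}. Every maximal unravelling of $\cC_\Delta$ is complete and removes $(A_2,B_2)$ first.
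\end{lemma}

\begin{proof}
The three branches need at most $2$, $4a$ and $4a$ Kraus operators, so the rank is at most $r$. We now go through the reachable stages, which turn out to be unions of whole lines.

At any such stage, a pair with $x\ne y$ has $\chi_W(x,y)\ge1/2$. Indeed, $\sigma^z_{A_x}\sigma^z_{B_x}$ has mean $1$ in the Choi state of $\mathcal F$. Its mean is therefore at least $\frac34-\frac14$ in $C_{A_xS}$, whereas it is $0$ in $\frac Id\otimes C_S$. While lines $1,3,\dots,n$ are all present, the same argument with $\sigma^x_{A_1}\sigma^x_{B_1}\prod_{k\ge3}\sigma^z_{A_k}$ gives $\chi_W(x,x)\ge1/2$ for $x\ge3$.

At the first stage it remains to consider $(A_1,B_1)$ and $(A_2,B_2)$. The difference $C_{A_1S}-\frac Id\otimes C_S$ is linear in the channel. It vanishes for $\mathcal F$ and $\mathcal G_{21}$, in which line~1 only undergoes a unitary chosen on other lines. For $\mathcal G_{12}(\Delta)$, up to an isometry and a fixed tensor factor of trace norm one, it equals
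\[
\frac1{4D}\,\sigma^z\otimes\Delta^{T}\otimes(\Psi_0-\Psi_1).
\]
Here $\sigma^z$ acts on the first qubit of $A_1$, and $\Psi_0,\Psi_1$ are the Choi states of $I$ and $\sigma^z$ on the first qubit of line~2. These two states are orthogonal. Thus $\chi_W(1,1)=\|\Delta\|_1/(8D)\ge\chi$. The mirrored computation gives $\chi_W(2,2)=0$, so $(A_2,B_2)$ is the only last tooth.

Once $B_1$ and $B_2$ are discarded, each branch ignores $A_1$ and $A_2$. On lines $3,\dots,n$ it applies $\sigma_3^z\cdots\sigma_n^z$ with probability $1/2$, or dephases $R$, or resets $R$. Hence $(A_1,B_1)$ is a last tooth of the second stage, and it is the only one. What remains is a mixture of products of single-line channels. From then on $\chi_W(x,x)=0$ for every remaining line.
\end{proof}

\subsubsection*{d. Proof of the theorem}

Use the copying version for item~1 and the scrambling version for item~2. One oracle call simulates one query to $\cC_\Delta$, and parallel queries become parallel calls.

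Run the algorithm on $\cC_0$. One of $(A_1,B_1)$ and $(A_2,B_2)$ is removed first with probability at most $1/2$. By the symmetry of the construction, we may assume it is $(A_2,B_2)$. Now draw $\Delta$ from any distribution for which $\|\Delta\|_1\ge8D\chi$ fails with probability at most $\kappa/4$. By Lemma~\ref{lem:hard}, $(A_2,B_2)$ is removed first with probability at least $1-5\kappa/4$. Data processing gives, for the two output distributions,
\begin{equation}\label{eq:need}
\KL(p_0\|p_1)\ge\frac12\ln\frac1{5\kappa(1-5\kappa/4)}\ge c_3\ell ,
\end{equation}
with a universal $c_3>0$ for all $\kappa\le1/3$. Set $\chi_0=\min\{1/16,c_1/12\}$.

First take $\Delta=8\chi I$. The oracle then differs from the case $\Delta=0$ only in that its bits are biased coins. Thus $\KL(p_0\|p_1)\le-\frac N2\ln(1-64\chi^2)$, and Eq.~\eqref{eq:need} gives $N=\Omega(\ell/\chi^2)$. If $2e^{-c_2D^2}>\kappa/4$, then $D=O(\sqrt\ell)$, and this already implies $N=\Omega(D\sqrt\ell/\chi^2)$.

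Otherwise take the random $\Delta$ with $K=\lfloor c_1^2D/(64\chi^2)\rfloor\ge2D$. By Lemma~\ref{lem:prior}, Eq.~\eqref{eq:need} applies. Lemma~\ref{lem:kl} then gives $N=\Omega(K\sqrt\ell)=\Omega(D\sqrt\ell/\chi^2)$. Since $D\ge r/18$ in the copying version and $D\ge dr/36$ in the scrambling version, both bounds involving $\chi$ follow.

Finally, consider the $n!$ unitary channels that permute the wires. They satisfy the assumptions, and a maximal unravelling identifies the permutation. The purified final state of an $N$-query algorithm is linear in the $N$-th tensor power of the unitary. All these states therefore lie in one space of dimension at most $d^{2nN}$, and the average success probability is at most $d^{2nN}/n!$. This forces $N=\Omega(\log n/\log d)$. \qed

\subsection*{Supplementary Note 4: Proofs of Theorems~\ref{thm:nogap} and~\ref{thm:local}}

\subsubsection*{a. Accumulation of errors}

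\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
For $\tau>0$, let $g_\tau(z)=\tau z/(\tau+z)$. On $z\ge0$ this function is increasing and concave, with $g_\tau(z)\le\min\{\tau,z\}$ and $g_\tau''\ge-2/\tau$. It also satisfies
\begin{equation}\label{eq:scale}
\Tr g_{\tau/d}\Big(\frac Id\otimes X\Big)=\Tr g_\tau(X).
\end{equation}
Let $C_k$ be the marginal left after $k$ removals. Initially $\Tr g_\tau(C_0)\le w+r\tau$.

Purify $C_{k-1}$ by a system $R$. Then $\rho_k$ has the same nonzero spectrum as the marginal on $B_yR$, and $C_{k-1}$ has that of the marginal on $R$. Depolarizing $B_y$ cannot decrease the trace of a concave function. By Eq.~\eqref{eq:scale},
\[
\Tr g_{\tau/d}(\rho_k)\le\Tr g_\tau(C_{k-1}).
\]
Next apply Eq.~\eqref{eq:klein} with $X=\sigma_k$ and $Y=\rho_k$. The linear term vanishes, because $g_{\tau/d}'(\sigma_k)$ acts trivially on $A_x$ and $\Tr_{A_x}(\rho_k-\sigma_k)=0$. Hence
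\[
\Tr g_\tau(C_k)=\Tr g_{\tau/d}(\sigma_k)\le\Tr g_{\tau/d}(\rho_k)+d\delta_k/\tau .
\]
Iterating gives $\Tr g_{\tau/d}(\rho_k)\le w+r\tau+\frac d\tau\sum_{j<k}\delta_j$.

Let $z_1\ge z_2\ge\cdots$ be the positive eigenvalues of $\rho_k-\sigma_k$. Since $\rho_k-\sigma_k\le\rho_k$, each $z_i$ is at most the $i$-th largest eigenvalue of $\rho_k$. Using $z\le g_{\tau/d}(z)+dz^2/\tau$, we obtain
\[
\tfrac12\|\rho_k-\sigma_k\|_1=\sum_iz_i\le\Tr g_{\tau/d}(\rho_k)+\frac{d\delta_k}\tau\le w+r\tau+\frac d\tau\sum_{j\le k}\delta_j .
\]
Minimizing over $\tau$ completes the proof.
\end{proof}

\subsubsection*{b. Proof of Theorem~\ref{thm:nogap}}

We use two published procedures.
\begin{itemize}
\item \emph{Hilbert--Schmidt testing} \cite{bow}. A measurement on $O(1/\delta)$ copies of each of two states $\rho,\sigma$ accepts with probability at least $2/3$ if $\rho=\sigma$, and at most $1/3$ if $\|\rho-\sigma\|_2^2>\delta$. It is implemented by weak Schur sampling.
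\item \emph{Threshold search} \cite{bo}. Given $q$ two-outcome measurements, $O((\log^2q+\log(1/\kappa'))\log(1/\kappa'))$ copies of a state suffice for the following task, with failure probability $\kappa'$. The procedure either returns a measurement whose acceptance probability exceeds $0.4$, or correctly reports that all acceptance probabilities are at most $0.6$. It compares noisy counts of accepting copies with a threshold, so it is efficient when the given measurements are.
\end{itemize}

Set $\delta=\varepsilon^2/(64ndr)$. A block consists of $O(1/\delta)$ copies of $C$ and as many maximally mixed $d$-dimensional ancillas. At a given stage, each pair $(A_x,B_y)$ defines a measurement on a block, namely the Hilbert--Schmidt test between $C_{A_xS}$ and $\frac Id\otimes C_S$.

Run threshold search over these at most $n^2$ measurements, on fresh blocks and with $\kappa'=\kappa/n$. If a pair is returned, remove it and repeat. Otherwise stop. There are at most $n$ rounds, each using $O(\log^3(n/\kappa))$ blocks, which gives the stated complexities.

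With probability at least $1-\kappa$, every round is correct. The final stage then has no last tooth, since a last tooth is accepted with probability at least $2/3$. Every removed pair has $\delta_k\le\delta$, so Lemma~\ref{lem:smooth} bounds its value $\chi_W(x,y)$ by $\varepsilon/2+4\sqrt{ndr\delta}=\varepsilon$. \qed

\subsubsection*{c. Proof of Theorem~\ref{thm:local}}

On two copies of $C$, measure the SWAP operator of each wire $v$, with outcome $z_v=\pm1$. These measurements commute, and $\E\prod_{v\in S}z_v=\Tr C_S^2$ for every $S$. Since $\cE$ is an orthogonal projection,
\begin{equation}\label{eq:swap}
\Big\|C_{A_xS}-\frac Id\otimes C_S\Big\|_2^2=\Tr C_{A_xS}^2-\frac1d\Tr C_S^2=\E\Big[\Big(z_{A_x}-\frac1d\Big)\prod_{v\in S}z_v\Big].
\end{equation}
By Hoeffding's inequality, $O(\delta^{-2}\log(n/\kappa))$ repetitions estimate any fixed list of $n^3$ such quantities to within $\delta/3$, except with probability $\kappa/n$. We accept a pair when its estimate is at most $\delta/2$.

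For item~1, apply Lemma~\ref{lem:smooth} with $w=0$ and all earlier removals exact. It shows that every quantity \eqref{eq:swap} in the reference run is either $0$ or at least $\delta=\chi^2/(16dr)$. The reference run is a fixed list, so one table of outcomes decides all of it. Each repetition costs $O(n\log d)$ gates. If we store for each repetition the product of the $z_v$ over the current stage, each of the $n^3$ tests costs $O(N)$ classical operations.

For item~2, take $\delta=\varepsilon^2/(64ndr)$ and collect a fresh table in each of the at most $n$ rounds. Remove any accepted pair, and stop if there is none. With probability at least $1-\kappa$, every last tooth is accepted and every accepted pair has $\delta_k\le\delta$. The conclusion follows as in Theorem~\ref{thm:nogap}. \qed

\end{document}
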